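\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Shift}{Shift}

\title{\bfseries A Zeroth-Order Multiscale Method for Black-Box Min-Max and Constrained Optimization}
\author{Claude}
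\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Black-box constrained problems are often solved through a smooth convex-concave min-max problem that is accessed only by function values. With primal dimension $d_x$ and dual dimension $d_y$, the zeroth-order coordinate extra-gradient method of Zhou et al.\ reaches accuracy $\epsilon$ with $\cO((d_x+d_y)\epsilon^{-1})$ values. We give a randomized method that needs only $\tO(d_x\epsilon^{-1/2}+d_y\epsilon^{-1})$ values. The coupling may be nonlinear, and the dual set may be any compact convex set. The primal set is an ellipsoid or, at the cost of a curvature factor, a convex body with smooth boundary. For $d_x\gtrsim d_y\epsilon^{-1/2}$, the bound matches the known lower bound for smooth minimization up to logarithms, which determines the oracle complexity on balls in this regime. The method follows the primal response to the dual iterates on a binary tree of time scales, and pays for a move in proportion to its squared length instead of the dimension.
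\end{abstract}

\section{Introduction}
We study how many function values are needed to solve the convex program
\begin{equation}\label{eq:con}
\min_{x\in\X}\ \phi_0(x)\quad\text{s.t.}\quad \phi_j(x)\le 0,\quad j=1,\dots,d_y,
\end{equation}
and, more generally, the smooth convex-concave problem
\begin{equation}\label{eq:mm}
\min_{x\in\X}\max_{y\in\Y} f(x,y),\qquad \X\subset\R^{d_x},\quad \Y\subset\R^{d_y}.
\end{equation}
Problem \eqref{eq:con} corresponds to the Lagrangian $f(x,y)=\phi_0(x)+\sum_j y_j\phi_j(x)$. The sets are known, and a query at $(x,y)$ returns the single number $f(x,y)$. Throughout, $d=d_x+d_y$ and $\kappa=LD^2/\epsilon$, where $L$ is the smoothness constant, $D$ is the size of the sets, and $\epsilon$ is the target duality gap. We have in mind the common case of many more variables than constraints.

The direct approach inserts gradient estimators into a first-order method. Zhou et al.\ \cite{zhou} do this for the extra-gradient method. Their main result is that its coordinate version, ZOCEG, solves \eqref{eq:con} and \eqref{eq:mm} with $\cO(d\kappa)$ queries. A bound of this order for \eqref{eq:mm} also appears in \cite{sadiev}. Neither bound gains anything from a small dual block.

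A second approach exploits low dimension. Cutting planes in both blocks need $\tO(d)$ gradients \cite{jlsw}. Cutting planes in the small block, combined with acceleration in the large one, need $\tO(d_y\sqrt\kappa)$ primal gradients \cite{gladin1,gladin2}. Fomin and Gasnikov \cite{fomin} recently reduced this count to $\tO(d_y+\sqrt{d_y\kappa})$. With function values, each such gradient costs about $d_x$ queries.

Richer feedback makes the special case \eqref{eq:con} easier. Zhang and Lan \cite{zhanglan} solve it with $\cO(\sqrt\kappa)$ evaluations of the full Jacobian, and Abronin et al.\ \cite{abronin} give a stochastic gradient-free version whose queries return all $d_y+1$ function values. However, a Jacobian costs about $d_xd_y$ scalar values, and these methods use linearity in $y$. Nonlinear coupling is known to change the complexity of saddle-point problems even when gradients are available \cite{podlipnova}.

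On the other side, Dorn et al.\ \cite{dorn} prove that smooth convex minimization in $x$ alone needs $\Omega(d_x\min\{d_x,\sqrt\kappa\})$ values. They list the dependence of saddle-point complexity on the coupling and the dimensions as open. Among the methods above, the best multiplier of $d_x$ in high dimension is $\sqrt{\kappa\min\{d_y,\kappa\}}$, against $\sqrt\kappa$ in the lower bound. We close this gap up to logarithms. Table~\ref{tab} compares the bounds, and our contributions are the following.

\begin{itemize}
\item We design zeroth-order multiscale ascent (ZOMA). With restarts, it solves a problem that is well conditioned in $x$ and has condition number $1/\mu$ in $y$ with $\tO(d_x+d_y\mu^{-1/2})$ queries. Thus the primal dimension does not multiply any power of the dual condition number.
\item We use ZOMA inside a proximal scheme, called ZOMP, that solves \eqref{eq:con} and \eqref{eq:mm} with
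\[
\tO\big(d_x\sqrt\kappa+d_y\kappa\big)
\]
queries (Theorem~\ref{thm:main}). No bilinear structure or higher-order smoothness is needed.
\item When $d_x\ge d_y\sqrt\kappa$, this is optimal up to logarithms (Corollary~\ref{cor:opt}). In that regime it improves every earlier upper bound in Table~\ref{tab} by a factor of at least $\sqrt{\min\{d_y,\kappa\}}$, again up to logarithms.
\end{itemize}

\begin{table}[htbp]
\centering
\caption{Scalar queries needed for \eqref{eq:mm} when $d_y\le d_x$ and $\X$ is a ball.}\label{tab}
\begin{tabular}{|l|c|}
\hline
\textbf{Method}&\textbf{Oracle complexity}\\\hline
ZOCEG \cite{zhou}; see also \cite{sadiev}&$\cO(d_x\kappa)$\\\hline
Cutting planes in both blocks$^\dagger$ \cite{jlsw}&$\tO(d_x^2)$\\\hline
Cutting planes in the dual block$^\dagger$ \cite{gladin1,gladin2}&$\tO(d_xd_y\sqrt\kappa)$\\\hline
Certificate transport$^\dagger$ \cite{fomin}&$\tO(d_xd_y+d_x\sqrt{d_y\kappa})$\\\hline
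ZOMP (this paper)&$\tO(d_x\sqrt\kappa+d_y\kappa)$\\\hline
Lower bound \cite{dorn}&$\Omega(d_x\min\{d_x,\sqrt\kappa\})$\\\hline
\end{tabular}

\smallskip
{\footnotesize $^\dagger$Gradient count multiplied by $d_x$, after regularization of order $\epsilon/D^2$ where needed.}
\end{table}

Our hypotheses are stronger than those of \cite{zhou} in two respects. The set $\X$ must be an ellipsoid or have a smooth boundary, and $f$ must be regular on a constant-factor enlargement of the primal domain. Our method is also randomized, whereas ZOCEG is deterministic.

Several ingredients come from earlier work. Maintaining a running sum on a binary tree is classical \cite{dwork}, and multiscale sketches whose cost depends on the movement of the iterates appear in \cite{carmon}. Shaping an estimation error into exact Gaussian noise is used for compression in \cite{hegazy}. Our dual update combines accelerated averaging \cite{lan,cutkosky} with an optimistic prediction \cite{rakhlin}. The restart step is of hybrid proximal extra-gradient type \cite{solodov}. The outer loop is G\"uler's method \cite{guler}, which was applied to min-max problems in \cite{lin}. To our knowledge, two devices are new: step sizes that depend on the tree level and bound the squared movement at all scales at once, and a family of dual averages whose Jensen gaps absorb the nonlinearity of the coupling.

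Section~\ref{sec:pre} fixes the setting and the estimators. Section~\ref{sec:zoma} develops ZOMA, Section~\ref{sec:zomp} proves the main theorem, and Section~\ref{sec:conc} concludes. The lemmas are proved in the appendices.

\section{Preliminaries}\label{sec:pre}
\textit{Notations.} Norms are Euclidean, $\B$ is the closed unit ball, $\Id$ is the identity matrix, and $\mathcal P_{\Y}$ is the projection onto $\Y$. A function is $L$-smooth if its gradient is $L$-Lipschitz. The letter $C$ denotes absolute constants that may change between occurrences. The notation $\tO$ hides a fixed power of the logarithm of the parameters in the statement.

\subsection{Problem Formulation and Assumptions}
We measure accuracy by
\[
\Gap(x,y)=\max_{y'\in\Y}f(x,y')-\min_{x'\in\X}f(x',y).
\]
This is at least the quantity $f(x,y^*)-f(x^*,y)$ used in \cite{zhou}, where $(x^*,y^*)$ is a saddle point. Fix a center $x_c$ and a square matrix $\Sigma$ of operator norm at most $D$. Put $\cE=x_c+\Sigma\B$ and $\cE_2=x_c+2\Sigma\B$. To leave room for finite differences, put $\Y^+=\Y+r_0\B$ for some $r_0\in(0,D]$. No bound depends on $r_0$.

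\begin{assumption}\label{as:sets}
$\X=\cE$, and $\Y$ is a nonempty compact convex set of diameter at most $D$.
\end{assumption}
\begin{assumption}\label{as:cc}
On $\cE_2\times\Y$, the function $f$ is convex in $x$ and concave in $y$.
\end{assumption}
\begin{assumption}\label{as:smooth}
$f$ is $L$-smooth on $\cE_2\times\Y^+$, and $\|\nabla f\|\le G$ on $\cE\times\Y$.
\end{assumption}

The sets and constants are known, function values are exact, and only queries are counted. Section~\ref{sec:ext} relaxes Assumption~\ref{as:sets}.

We call a function $F$ \emph{normalized} if $\Y$ has diameter at most $1$, $F$ is $1$-smooth on $\R^{d_x}\times\Y^+$, and $F$ is convex-concave on $\R^{d_x}\times\Y$.

\subsection{Zeroth-Order Gradient Estimators}
For a $1$-smooth $F$, the quotient $(F(z+ru)-F(z))/r$ is within $r\|u\|^2/2$ of $\ip{\nabla F(z)}{u}$. Hence two queries give a directional derivative to any prescribed accuracy. Likewise, $2d_x$ or $2d_y$ queries give a partial gradient to any prescribed accuracy.

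Our second estimator can be much cheaper. Let $h\in\R^{d_x}$ be a linear combination, with known coefficients, of two partial gradients $\nabla_xF$ at known points. Then four queries measure $\ip{h}{u}$ to any accuracy. For $\sigma>0$ and $\Lambda\ge1$, the procedure $\Shift(h)$ has two steps.
\begin{enumerate}
\item Draw $n_0=\lceil36\Lambda\rceil$ independent standard Gaussian vectors and measure their inner products with $h$ to within $\sigma$. Let $\hat r$ be the root mean square of the results, and set $n=n_0+\lceil9(1+\hat r/\sigma)^2\rceil$.
\item Draw fresh independent standard Gaussian vectors $u_0,\dots,u_n$, and define
\[
S(a)=\frac1n\sum_{i=1}^n a_iu_i+\sqrt{\big[\sigma^2-\|a\|^2/n^2\big]_+}\;u_0,\qquad a\in\R^n .
\]
This map is known and uniformly continuous. Measure $a_i=\ip{h}{u_i}$ finely enough that the result $\hat a$ satisfies $\|S(\hat a)-S(a)\|\le\sigma$. Return $S(\hat a)$.
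\end{enumerate}

\begin{lemma}\label{lem:shift}
One can write $\Shift(h)=h+\sigma\xi+e$, where $\xi$ has exactly the law $\cN(0,\Id)$. With probability at least $1-6e^{-\Lambda}$, we have $\|e\|\le8\sigma\sqrt\Lambda$ and at most $C(\Lambda+\|h\|^2/\sigma^2)$ queries are made.
\end{lemma}

The cost does not involve $d_x$. To control the effect of the noise on $F$, we apply the self-bounding property of nonnegative smooth functions \cite{srebro} to Jensen gaps.

\begin{lemma}\label{lem:jensen}
Let $F$ be normalized, let $y',y''\in\Y$ and $a',a''>0$, and put $M=a'+a''$. The function
\[
\J(x)=M\,F\Big(x,\frac{a'y'+a''y''}{M}\Big)-a'F(x,y')-a''F(x,y'')
\]
satisfies $\J\ge0$ and $\|\nabla\J\|^2\le2M\J$, and $\sqrt{\J}$ is $\sqrt M$-Lipschitz. Moving $y'$ and $y''$ within $\Y$ by at most $r$ each changes $\J(x)$ by at most $Mr$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:est}.

\section{Zeroth-Order Multiscale Ascent}\label{sec:zoma}
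In this section $F$ is normalized. We fix an anchor $x_0\in\R^{d_x}$ and write $v(y)=\nabla_xF(x_0,y)$.

\subsection{Algorithm Design}
ZOMA runs $N$ accelerated ascent steps in $y$ against primal points that react to the dual iterates. Computing the reactions from full gradients would cost about $Nd_x$ queries, so we compute them with $\Shift$. The resulting noise has norm about $\sigma\sqrt{d_x}$. The analysis shows that a $d_y$-dimensional opponent can exploit it only as much as a displacement of length about $\sigma\sqrt{d_y}$, provided that all primal points carry the same total noise variance.

\paragraph{Parameters.} The inputs are $y_0\in\Y$, an integer $H\ge3$, a weight $T\in[1,N]$ where $N=2^{H-2}$, a noise level $\sigma>0$, and $p\in(0,1)$. With an absolute constant $C_0\ge16$ fixed in the proof below, set
\[
\eta=\frac1{C_0H^5N},\qquad \beta=\frac{\eta N}{8H}=\frac1{8C_0H^6},\qquad \Lambda=\log\frac{100N}{p}+\log\Big(2+\frac1\sigma\Big).
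\]
The method generates $z_0=y_0,z_1,\dots,z_N\in\Y$ and the averages
\[
y_t=\frac{Ty_0+z_1+\dots+z_t}{A_t},\qquad A_t=T+t\in[T,2N].
\]

\paragraph{The tree.} For $0\le j\le H-2$, the nodes of level $j$ are the $2^j$ consecutive integer intervals of equal length that partition $\{1,\dots,N\}$. The children of a node are its two halves. Each singleton at level $H-2$ receives one child at level $H-1$, which is a second copy of that singleton. Thus there are $H$ levels and at most $3N$ nodes. We denote the root by $O$. For a node $I=\{s+1,\dots,s'\}$ and a time $t$, define
\[
g_I=A_{s'}v(y_{s'})-A_sv(y_s),\qquad
\tilde g_t=A_t\,v\Big(\frac{A_{t-1}y_{t-1}+z_{t-1}}{A_t}\Big)-A_{t-1}v(y_{t-1}).
\]
The vector $g_I$ is the sum of the corresponding vectors of the children of $I$. The vector $\tilde g_t$ predicts $g_{\{t\}}$, since smoothness gives
\begin{equation}\label{eq:pred}
\|g_{\{t\}}-\tilde g_t\|\le\|z_t-z_{t-1}\|.
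\end{equation}

\paragraph{Primal points.} Let $I$ have level $j\ge1$ and parent $P$. If $j\le H-2$, put $q_I=0$ when $I$ is a left child, and $q_I=g_{I'}$ when $I$ is a right child with sibling $I'$. If $j=H-1$ and $I=\{t\}$, put $q_I=\tilde g_t$. In every case $q_I$ is determined before the first step of $I$. Starting from $b_O=x_0$, set
\begin{equation}\label{eq:primal}
h_I=-\frac{j\eta}{H-j}\,q_I,\qquad b_I=b_P+\Shift(h_I),\qquad x_I=b_I+\zeta_I .
\end{equation}
Here $\zeta_I\sim\cN(0,(H-1-j)\sigma^2\Id)$ is drawn afresh. The last formula also defines $x_O$, with $j=0$, and we put $h_O=0$.

\paragraph{Dual direction.} For $I=\{s+1,\dots,s'\}$, let $k_I=\log_2(N/|I|)$. For $0\le k\le k_I$ and $t\in I$, define
\[
\theta_{I,k}=2^{-k}A_s,\qquad
u_{I,k,t}(z)=\frac{\theta_{I,k}\,y_s+\sum_{s<i<t}z_i+z}{\theta_{I,k}+t-s}.
\]
Then $u_{I,0,t}(z_t)=y_t$, and larger $k$ gives less weight to the past. Put $w_{I,k}=2^{-k-1}$ for $k<k_I$ and $w_{I,k_I}=2^{-k_I}$; these weights sum to one. The ascent direction is the convex combination
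\begin{equation}\label{eq:dir}
\pi_t=\frac1{2H}\sum_{I\ni t}\sum_{k=0}^{k_I}w_{I,k}\Big[\nabla_yF\big(x_I,u_{I,k,t}(z_{t-1})\big)+\nabla_yF\big(x_0,u_{I,k,t}(z_{t-1})\big)\Big].
\end{equation}

\begin{algorithm}[htbp]
\caption{Zeroth-Order Multiscale Ascent (ZOMA)}
\begin{algorithmic}
\STATE \textbf{Inputs:} $x_0$, $y_0$, $H$, $T$, $\sigma$, $p$. Set $z_0=y_0$.
\FOR{$t=1$ to $N$}
\STATE From the top level down, generate $x_I$ by \eqref{eq:primal} for each node $I$ that starts at $t$.
\STATE Compute $\hat\pi_t$ with $\|\hat\pi_t-\pi_t\|\le\sigma^2$ by coordinate differences in $y$.
\STATE Set $z_t=\mathcal P_{\Y}\big[z_{t-1}+\frac{T}{2H}\hat\pi_t\big]$ and update $y_t$.
\ENDFOR
\STATE \textbf{Output:} $y_N$.
\end{algorithmic}
\end{algorithm}

\subsection{Finite-Sample Analysis}
Progress and primal movement are measured by
\[
\psi(y)=F(x_0,y)-\frac\beta2\|v(y)\|^2,\qquad W=\sum_I\|h_I\|^2 .
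\]
The quantity $W$ determines the cost of the primal moves, and the progress inequality itself bounds it.

\begin{theorem}\label{thm:zoma}
There are absolute constants $C_0,C_1$ with the following property. Let $F$ be normalized and put $\delta=C_1H^7\Lambda(d_x+Nd_y)\sigma^2$. With probability at least $1-p$, ZOMA makes at most $C(H^2Nd_y+N\Lambda+W/\sigma^2)$ queries and, for all $y\in\Y$,
\begin{equation}\label{eq:zoma}
A_N\psi(y_N)-T\psi(y_0)-NW\ \ge\ N\inf_xF(x,y)-\frac HT\|y-y_0\|^2-N\delta .
\end{equation}
\end{theorem}

\begin{proof}
For a node $I=\{s+1,\dots,s'\}$, define
\[
\ell_I^k(x)=(\theta_{I,k}+|I|)\,F\big(x,u_{I,k,s'}(z_{s'})\big)-\theta_{I,k}F(x,y_s).
\]
Write $\ell_I=\ell_I^0=A_{s'}F(\cdot,y_{s'})-A_sF(\cdot,y_s)$. Then $\nabla\ell_I(x_0)=g_I$, and $\ell_I$ is the sum of the corresponding functions of the children of $I$.

For $1\le k\le k_I$, put $\J_{I,k}=\ell_I^{k-1}-\ell_I^k$. This is the Jensen gap of Lemma~\ref{lem:jensen} for the points $u_{I,k,s'}(z_{s'})$ and $y_s$, with weights $\theta_{I,k}+|I|$ and $\theta_{I,k}$. In particular it is nonnegative. Put
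\[
V_I=\sum_{k=1}^{k_I}2^{-k}\big(\J_{I,k}(x_I)+\J_{I,k}(x_0)\big),\qquad Z=\sum_{t=1}^N\|z_t-z_{t-1}\|^2 .
\]
The first of the next two lemmas shows that the extra dual averages earn the terms $V_I$. The second uses these terms to pay for nonlinearity and noise. They are proved in Appendices~\ref{app:dual} and~\ref{app:compare}.

\begin{lemma}\label{lem:dual}
For all $y\in\Y$,
\[
\frac1{2H}\sum_I\big[\ell_I(x_I)+\ell_I(x_0)-V_I\big]\ge N\inf_xF(x,y)-\frac HT\|y-y_0\|^2+\frac{HZ}{2T}-N\sigma^2 .
\]
\end{lemma}

\begin{lemma}\label{lem:compare}
Let $\rho=C\sigma\sqrt{Hd_y\Lambda}$ with $C$ large enough, $R_0=\sigma\sqrt{Hd_x}+\rho$, and $\bar R^2=2HW+18H^2R_0^2$. With probability at least $1-p$, every call of $\Shift$ obeys the bounds of Lemma~\ref{lem:shift}, and every node $I$ with parent $P$ satisfies
\begin{gather*}
\ell_I(x_I)-\ell_I(x_P)\le\ip{g_I}{h_I}+\mathrm{err}_I,\\
\mathrm{err}_I=C\Big(\rho\|g_I\|+(\|h_I\|+\rho)\sqrt{NHV_I}+|I|\bar R^2\Big).
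\end{gather*}
For the root, $x_P$ means $x_0$. The constants do not depend on $C_0$.
\end{lemma}

We work on the event of Lemma~\ref{lem:compare}. The query bound follows from Lemma~\ref{lem:shift} and the fact that \eqref{eq:dir} contains at most $2H^2$ gradients.

\emph{Step 1: the linear terms.} Let $Q_j$ be the sum of $\|g_I\|^2$ over level $j$. Put $\tilde Q=\sum_t\|\tilde g_t\|^2$ and $Q=\sum_{j=0}^{H-2}Q_j+\tilde Q$. Then
\begin{equation}\label{eq:WQ}
\sum_I\|g_I\|^2\le2Q,\qquad W\le H^2\eta^2Q .
\end{equation}
For $1\le j\le H-2$, expanding $\|g_{I'}+g_I\|^2$ for each pair of siblings shows that the sum of $2\ip{g_I}{q_I}$ over level $j$ equals $Q_{j-1}-Q_j$. By \eqref{eq:pred}, the same sum over level $H-1$ is at least $Q_{H-2}+\tilde Q-Z$. Write $j(I)$ for the level of $I$. Summation by parts gives
\begin{align}
\sum_I(H-j(I))\ip{g_I}{h_I}
&\le-\frac\eta2\Big[\sum_{j=1}^{H-2}j(Q_{j-1}-Q_j)+(H-1)(Q_{H-2}+\tilde Q-Z)\Big]\notag\\
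&\le-\frac\eta2\,(Q-HZ).\label{eq:abel}
\end{align}
The factor $j$ in \eqref{eq:primal} is what leaves a negative term for every level.

\emph{Step 2: telescoping over levels.} Let $S_j$ be the sum of $\ell_I(x_I)$ over level $j$, and put $S_{-1}=\ell_O(x_0)$. By additivity, $S_j-S_{j-1}$ is the sum of $\ell_I(x_I)-\ell_I(x_P)$ over level $j$. Moreover,
\[
\sum_I\ell_I(x_0)=H\ell_O(x_0),\qquad
\sum_{j=0}^{H-1}S_j=H\ell_O(x_0)+\sum_{j=0}^{H-1}(H-j)(S_j-S_{j-1}).
\]
Lemma~\ref{lem:compare} and \eqref{eq:abel} therefore imply
\begin{equation}\label{eq:upper}
\frac1{2H}\sum_I\big[\ell_I(x_I)+\ell_I(x_0)\big]\le\ell_O(x_0)-\frac{\eta Q}{4H}+\frac{\eta Z}4+\frac12\sum_I\mathrm{err}_I .
\end{equation}

\emph{Step 3: absorbing the errors.} There are at most $3N$ nodes, and $\sum_I|I|=HN$. Apply Young's inequality to the first two terms of $\mathrm{err}_I$, and use \eqref{eq:WQ} and the definition of $\bar R$. This yields
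\[
\frac12\sum_I\mathrm{err}_I\le\frac{\eta Q}{16H}+\frac1{2H}\sum_IV_I+C_2NH^2W
+C\Big(\frac{HN\rho^2}{\eta}+H^2N^2\rho^2+H^3NR_0^2\Big),
\]
where $C_2$ is independent of $C_0$. Fix $C_0=16\max\{1,C_2\}$. By \eqref{eq:WQ}, $C_2NH^2W\le\eta Q/(16H)$. The last term of the display, plus $N\sigma^2$, is at most $N\delta$ once $C_1$ is large enough. Also $\eta/4\le H/(2T)$. Combining \eqref{eq:upper} with Lemma~\ref{lem:dual}, and using $\eta/(8H)=\beta/N$, we obtain
\begin{equation}\label{eq:root}
\ell_O(x_0)-\frac{\beta Q}N\ge N\inf_xF(x,y)-\frac HT\|y-y_0\|^2-N\delta .
\end{equation}

Finally, $A_Nv(y_N)=Tv(y_0)+g_O$. Convexity of the squared norm gives $A_N\|v(y_N)\|^2\le T\|v(y_0)\|^2+Q/N$, and hence
\[
A_N\psi(y_N)-T\psi(y_0)\ge\ell_O(x_0)-\frac{\beta Q}{2N}.
\]
By \eqref{eq:WQ} and $C_0\ge16$, we also have $NW\le\beta Q/(2N)$. Thus \eqref{eq:root} implies \eqref{eq:zoma}.
\end{proof}

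Alternating ZOMA with one full primal gradient step gives linear convergence.

\begin{proposition}\label{prop:solve}
Let $F$ be normalized, $\frac14$-strongly convex in $x$, and $\mu$-strongly concave in $y$, where $0<\mu\le1$. Suppose that $0\in\Y$ and $\|\nabla F(0,0)\|\le B$ for a known $B\ge1$. For any $\tau,p\in(0,1)$, a point of $\R^{d_x}\times\Y$ within distance $\tau$ of the saddle point of $F$ can be found with probability at least $1-p$ using $\tO(d_x+d_y\mu^{-1/2})$ queries.
\end{proposition}

\begin{proof}
Let $(x^*,y^*)$ be the saddle point. Adding a constant to $F$ does not affect the method, so assume $F(x^*,y^*)=0$. Put $\Gamma(y)=-\min_xF(x,y)$. Strong concavity gives $\Gamma(y)\ge\frac\mu2\|y-y^*\|^2$.

Take $T=\mu^{-1/2}$ and the least $H\ge3$ with $N\ge2^{12}HT/\beta^2$. Then $H=\cO(\log(2/\mu))$ and $N=\tO(\mu^{-1/2})$. We maintain a pair $(x_0,y_0)$ and a known number $E$ such that
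\begin{equation}\label{eq:inv}
\|x_0-x^*\|^2\le E,\qquad \Gamma(y_0)\le16E/\beta^2 .
\end{equation}
This holds for the pair $(0,0)$ with $E=64B^2$. Indeed, $\|x^*\|\le4\|\nabla_xF(0,y^*)\|\le8B$, and $\Gamma(0)\le F(0,y^*)-F(0,0)+2B^2\le3B^2$.

An epoch runs ZOMA with $\sigma$ chosen so that $\delta=E/64$. Such a $\sigma$ exists by continuity. The epoch then computes $\hat v$ within $\sqrt E/32$ of $v:=v(y_N)$, and replaces $(x_0,y_0,E)$ by
\[
\big(x_0-\beta\hat v,\ y_N,\ (1-\beta/16)E\big).
\]
We verify \eqref{eq:inv} for the new triple on the event of Theorem~\ref{thm:zoma}.

Smoothness and $\beta\le1$ give $-\psi(y_0)\le\Gamma(y_0)$. Hence \eqref{eq:zoma} at $y=y^*$ yields
\begin{equation}\label{eq:epoch}
NW-A_N\psi(y_N)\le(1+2H)T\,\Gamma(y_0)+\frac{NE}{64}\le\frac{NE}{32}.
\end{equation}
In particular, $-\psi(y_N)\le E/32$. Strong convexity and $F(x^*,y_N)\le0$ give $\ip{v}{x_0-x^*}\ge F(x_0,y_N)+\frac18\|x_0-x^*\|^2$. Therefore
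\begin{equation}\label{eq:contract}
\|x_0-\beta v-x^*\|^2\le(1-\beta/4)E-2\beta\psi(y_N)\le(1-3\beta/16)E .
\end{equation}
It follows that $\|x_0-\beta\hat v-x^*\|\le(1-\beta/16)\sqrt E$ and $\beta\|v\|\le2\sqrt E$. Strong convexity then gives $\Gamma(y_N)\le-\psi(y_N)+2\|v\|^2\le9E/\beta^2$. So \eqref{eq:inv} is preserved.

The middle expression in \eqref{eq:contract} is nonnegative, so $\psi(y_N)\le E/(2\beta)$. Then \eqref{eq:epoch} and $A_N\le2N$ give $W\le2E/\beta$, and thus
\[
W/\sigma^2\le128\,C_1H^7\Lambda\,(d_x+Nd_y)/\beta .
\]
Under \eqref{eq:inv}, the squared distance to the saddle point is at most $33E/(\mu\beta^2)$. Hence $\cO(\beta^{-1}\log(B/(\mu\beta\tau)))$ epochs suffice, and we divide $p$ equally among them. In each epoch $1/\sigma$ is polynomially bounded in $d,1/\mu,1/\tau,1/p$ and $B$, so $\Lambda$ is logarithmic. Each epoch therefore costs $\tO(d_x+Nd_y)$ queries. Aborting a run that exceeds this budget makes the query bound hold on every execution.
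\end{proof}

\section{Zeroth-Order Multiscale Proximal Point}\label{sec:zomp}
We now reduce \eqref{eq:mm} to $\tO(\sqrt\kappa)$ applications of Proposition~\ref{prop:solve}.

\subsection{Algorithm Design}\label{sec:design}
Pick $y_c\in\Y$ and replace $f$ by $(x,y)\mapsto f(x_c+\Sigma x,\,y_c+Dy)/(LD^2)$. After this change of variables, $\X=\B$, the set $\Y$ contains $0$ and has diameter at most $1$, and $f$ is $1$-smooth on $2\B\times\Y^+$. The gradient bound becomes $G/(LD)$ and the target gap becomes $1/\kappa$.

ZOMA needs a function defined for all $x$. The next lemma, proved in Appendix~\ref{app:prox}, supplies one.

\begin{lemma}\label{lem:extend}
There are an absolute constant $L_1\ge1$ and an $L_1$-smooth function $\tilde f$ on $\R^{d_x}\times\Y^+$ that equals $f$ on $\B\times\Y^+$ and is concave in $y\in\Y$ for every $x$. After $2d_x$ initial queries, each value of $\tilde f$ costs at most two queries.
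\end{lemma}

The extension need not be convex in $x$, but a proximal term restores convexity. Put
\[
\mu=\frac1\kappa,\qquad B=1+\frac{G}{LD}+6L_1,\qquad K=\big\lceil4\sqrt{L_1\kappa}\,\big\rceil,\qquad \tau=\frac1{8BK\kappa}.
\]
For a center $c$ and a multiplier $\nu\ge0$, define
\[
F_{c,\nu}(x,y)=\tilde f(x,y)+L_1\|x-c\|^2+\frac\nu2\|x\|^2-\frac\mu2\|y\|^2 .
\]
Let $z^\circ(c)$ be the saddle point of $F_{c,0}$ on $\B\times\Y$. We approximate it by bisection on $\nu$, solving each problem $F_{c,\nu}$ on $\R^{d_x}\times\Y$ by Proposition~\ref{prop:solve}. Appendix~\ref{app:prox} gives the details and proves the following.

\begin{lemma}\label{lem:prox}
If $\kappa\ge1$ and $\|c\|\le3$, then a point of $\B\times\Y$ within distance $\tau$ of $z^\circ(c)$ can be found with probability at least $1-p$ using $\tO(d_x+d_y\sqrt\kappa)$ queries.
\end{lemma}

\begin{algorithm}[htbp]
\caption{Zeroth-Order Multiscale Proximal Point (ZOMP)}
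\begin{algorithmic}
\STATE \textbf{Inputs:} accuracy $\epsilon$ and failure probability $p$. Set $x_{-1}=x_0=0$ and $\alpha_0=0$.
\FOR{$k=1$ to $K$}
\STATE Set $\alpha_k=\big(1+\sqrt{1+4\alpha_{k-1}^2}\big)/2$ and $c_k=x_{k-1}+\frac{\alpha_{k-1}-1}{\alpha_k}(x_{k-1}-x_{k-2})$.
\STATE Compute $(x_k,y_k)$ by Lemma~\ref{lem:prox} with center $c_k$ and failure probability $p/K$.
\ENDFOR
\STATE \textbf{Output:} $\hat x=x_K$ and $\hat y=\alpha_K^{-2}\sum_{k=1}^K\alpha_ky_k$, mapped back to the original variables.
\end{algorithmic}
\end{algorithm}

\subsection{Finite-Sample Analysis}
\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:sets}--\ref{as:smooth} hold, and let $0<\epsilon\le LD^2$ and $p\in(0,1)$. With probability at least $1-p$, ZOMP returns $(\hat x,\hat y)\in\X\times\Y$ with $\Gap(\hat x,\hat y)\le\epsilon$. The number of queries is at most
\[
C\left(d_x\sqrt{\frac{LD^2}{\epsilon}}+d_y\,\frac{LD^2}{\epsilon}\right)\log^{C}\!\left(2+\frac{d\,(LD^2+GD)}{\epsilon\,p}\right).
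\]
\end{theorem}

\begin{proof}
We use the variables of Section~\ref{sec:design}. We have $c_1=0$, and the momentum coefficient lies in $[0,1]$ for $k\ge2$. Thus $\|c_k\|\le3$, and Lemma~\ref{lem:prox} gives the query bound. With probability at least $1-p$ all $K$ calls succeed, which we now assume.

Put $f_\mu=f-\frac\mu2\|y\|^2$ and $\Phi(x)=\max_{y\in\Y}f_\mu(x,y)$. Write $z^\circ(c_k)=(x^\circ,y^\circ)$. Then $f_\mu(x^\circ,y^\circ)=\Phi(x^\circ)$. Optimality of $x^\circ$ and convexity of $f$ on $\B$ give, for all $u\in\B$,
\[
f_\mu(u,y^\circ)\ge\Phi(x^\circ)+2L_1\ip{c_k-x^\circ}{u-x^\circ}.
\]
The difference of the two sides is $2B$-Lipschitz in $(x^\circ,y^\circ)\in\B\times\Y$. Hence
\begin{equation}\label{eq:model}
f_\mu(u,y_k)\ge\Phi(x_k)+2L_1\ip{c_k-x_k}{u-x_k}-2B\tau .
\end{equation}

Let $m_k=x_{k-1}+\alpha_k(x_k-x_{k-1})$. Then $m_0=0$ and $m_{k-1}-m_k=\alpha_k(c_k-x_k)$. Take \eqref{eq:model} at $x_{k-1}$ with weight $\alpha_k^2-\alpha_k=\alpha_{k-1}^2$, and add \eqref{eq:model} at $u$ with weight $\alpha_k$. Since $f_\mu(x_{k-1},y_k)\le\Phi(x_{k-1})$, we get
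\begin{align*}
\alpha_{k-1}^2\Phi(x_{k-1})+\alpha_kf_\mu(u,y_k)+2B\tau\alpha_k^2
&\ge\alpha_k^2\Phi(x_k)+2L_1\ip{m_{k-1}-m_k}{u-m_k}\\
&\ge\alpha_k^2\Phi(x_k)+L_1\big(\|u-m_k\|^2-\|u-m_{k-1}\|^2\big).
\end{align*}
Sum over $k$, and use $\sum_k\alpha_k=\alpha_K^2\ge K^2/4$ and concavity in $y$. For all $u\in\B$,
\[
\Phi(x_K)\le f_\mu(u,\hat y)+\frac{4L_1}{K^2}+2BK\tau\le f(u,\hat y)+\frac1{2\kappa}.
\]
Finally, $\max_{y\in\Y}f(x_K,y)\le\Phi(x_K)+1/(2\kappa)$, so the gap is at most $1/\kappa$.
\end{proof}

The guarantee transfers to \eqref{eq:con} by the standard argument also used in \cite{zhou,zhanglan}. Write $\phi=(\phi_1,\dots,\phi_{d_y})$, and let $\phi_0^*$ be the optimal value.

\begin{proposition}\label{prop:con}
Let $f$ be the Lagrangian of \eqref{eq:con}, with optimal solution $x^*$ and Lagrange multiplier $y^*$. Suppose that $\Y\subset\R_+^{d_y}$ contains $0$ and, for some $R>0$, contains $y^*+Ru$ for every unit vector $u\ge0$. On the success event of Theorem~\ref{thm:main},
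\[
\phi_0(\hat x)-\phi_0^*\le\epsilon,\qquad \|[\phi(\hat x)]_+\|\le\epsilon/R .
\]
\end{proposition}

\begin{proof}
For all $y\in\Y$ we have $f(\hat x,y)\le f(x^*,\hat y)+\epsilon\le\phi_0^*+\epsilon$. Taking $y=0$ gives the first bound. If $[\phi(\hat x)]_+\ne0$, take $y=y^*+R[\phi(\hat x)]_+/\|[\phi(\hat x)]_+\|$ and use $f(\hat x,y^*)\ge\phi_0^*$.
\end{proof}

\begin{corollary}\label{cor:opt}
Let $\X=D\B$, $G=2LD$, $\kappa\ge32$ and $d_x\ge d_y\sqrt\kappa$. Under Assumptions~\ref{as:sets}--\ref{as:smooth}, the number of queries that randomized algorithms need in the worst case to reach $\Gap\le\epsilon$ with probability $2/3$ is $\widetilde\Theta(d_x\sqrt\kappa)$.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:main} gives the upper bound. For the lower bound we use \cite[Theorem~2.1]{dorn}. It concerns the globally $L$-smooth convex functions $\varphi$ on $\R^{d_x}$ with a minimizer in $D\B$, and accuracies $\epsilon\le LD^2/32$. Any randomized algorithm that finds an $\epsilon$-minimizer of each such $\varphi$ with probability $2/3$ needs at least $d_x\min\{d_x,\sqrt\kappa\}/4096$ exact values. The function $f(x,y)=\varphi(x)$ satisfies our assumptions, and its gap is $\varphi(\hat x)-\min\varphi$.
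\end{proof}

\begin{remark}
For $d_y=\kappa$ and $d_x=\kappa^{3/2}$, the best earlier bound in Table~\ref{tab} has order $\kappa^{5/2}$, whereas the complexity is $\widetilde\Theta(\kappa^2)$.
\end{remark}

\begin{remark}
The blocks can be exchanged by passing to $-f$. If both sets are ellipsoids and $f$ is smooth and convex-concave on their doubles, then $\tO(d\sqrt\kappa+\min\{d_x,d_y\}\kappa)$ queries suffice.
\end{remark}

\subsection{Primal Sets with Smooth Boundary}\label{sec:ext}
One extra dual coordinate handles every convex body that is a union of balls of a fixed radius. This includes every convex body with a twice continuously differentiable boundary.

\begin{corollary}\label{cor:round}
In Assumption~\ref{as:sets}, replace $\X=\cE$ by $\X=\X_0+r_{\X}\B\subseteq\cE$, where $\X_0$ is compact and convex and $r_{\X}>0$. Then a pair in $\X\times\Y$ with $\Gap\le\epsilon$ can be found with probability at least $1-p$ using $\tO(d_x\sqrt{\kappa'}+d_y\kappa')$ queries, where $\kappa'=(L+G/r_{\X})D^2/\epsilon$.
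\end{corollary}

\begin{proof}
Define the shifted Moreau envelope
\[
\varphi(x)=\min_u\Big\{\dist(u,\X_0)+\frac{\|x-u\|^2}{2r_{\X}}\Big\}-\frac{r_{\X}}2 .
\]
This known function is convex, $1$-Lipschitz and $r_{\X}^{-1}$-smooth. It is nonpositive on $\X$ and equals $\dist(x,\X)$ outside $\X$.

Consider $\hat f(x,(y,\lambda))=f(x,y)+(G/D)\lambda\varphi(x)$ on $\cE\times(\Y\times[0,D])$. Since $r_{\X}\le D$, it satisfies Assumptions~\ref{as:sets}--\ref{as:smooth} with the constants $\sqrt2D$, $L+CG/r_{\X}$ and $CG$. Let $(\hat x,(\hat y,\hat\lambda))$ be the output of Theorem~\ref{thm:main} for $\hat f$. Then
\begin{gather*}
\max_yf(\mathcal P_{\X}[\hat x],y)\le\max_yf(\hat x,y)+G\dist(\hat x,\X)=\max_{y,\lambda}\hat f(\hat x,(y,\lambda)),\\
\min_{x\in\X}f(x,\hat y)\ge\min_{x\in\cE}\hat f(x,(\hat y,\hat\lambda)).
\end{gather*}
Subtracting gives $\Gap(\mathcal P_{\X}[\hat x],\hat y)\le\epsilon$.
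\end{proof}

\section{Conclusions}\label{sec:conc}
We have lowered the zeroth-order complexity of smooth convex-concave problems from $\cO((d_x+d_y)\epsilon^{-1})$ to $\tO(d_x\epsilon^{-1/2}+d_y\epsilon^{-1})$ on ellipsoids and smooth convex bodies. On balls with $d_x\ge d_y\sqrt\kappa$, the dual player therefore costs only logarithmic factors beyond plain minimization.

Three questions remain. First, our proof does not cover primal sets with corners, such as boxes. Second, we do not prove that the term $d_y\epsilon^{-1}$ is necessary when it dominates. Third, the logarithmic powers in our analysis are large and we have not tested the method numerically, so a practical version remains to be developed.

\appendix
\begin{center}{\Large\bfseries Appendices}\end{center}

\section{Proofs of Lemmas~\ref{lem:shift} and~\ref{lem:jensen}}\label{app:est}
We use Gaussian concentration \cite[Theorem~5.6]{blm}. If $\xi$ is a standard Gaussian vector in $\R^n$ and $\varphi$ is $1$-Lipschitz, then
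\begin{equation}\label{eq:gauss}
\Pr\big(|\varphi(\xi)-\mathbb E\varphi(\xi)|>t\big)\le2e^{-t^2/2}.
\end{equation}
Since $\sqrt n-1\le\mathbb E\|\xi\|\le\sqrt n$, it follows for $\Lambda\ge1$ that
\begin{equation}\label{eq:norm}
\Pr\big(\big|\|\xi\|-\sqrt n\big|>3\sqrt\Lambda\big)\le2e^{-\Lambda}.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:shift}]
Write $h=\|h\|\hat u$ with $\|\hat u\|=1$, and let $\Pi=\Id-\hat u\hat u^\top$. Condition on the first step, which fixes $n$. For $1\le i\le n$ put $c_i=\ip{\hat u}{u_i}$, so that $a=\|h\|c$. Define
\begin{gather*}
U=\frac1{\|c\|}\sum_{i=1}^nc_i\Pi u_i,\qquad \omega=\min\{\sigma,\|a\|/n\},\\
\sigma\xi=\omega U+\sqrt{\sigma^2-\omega^2}\,\Pi u_0+\sigma\ip{\hat u}{u_0}\hat u .
\end{gather*}
Given $c$, the vector $U$ has law $\cN(0,\Pi)$ and is independent of $u_0$. Hence $\xi\sim\cN(0,\Id)$.

Note that $3\sqrt\Lambda\le\frac12\sqrt{n_0}$. By \eqref{eq:gauss} and \eqref{eq:norm}, with probability at least $1-6e^{-\Lambda}$ over both steps,
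\[
\tfrac12\|h\|-\sigma\le\hat r\le\tfrac32\|h\|+\sigma,\qquad
\big|\|c\|-\sqrt n\big|\le3\sqrt\Lambda,\qquad |\ip{\hat u}{u_0}|\le\sqrt{2\Lambda}.
\]
The first condition gives the query bound and $\|h\|\le\frac23\sigma\sqrt n$. The second then gives $\|a\|/n\le\sigma$, so $\omega=\|a\|/n$. Consequently,
\[
S(a)-h-\sigma\xi=\Big(\frac{\|c\|^2}{n}-1\Big)h+\big(\sqrt{\sigma^2-\omega^2}-\sigma\big)\ip{\hat u}{u_0}\hat u .
\]
Since $|\|c\|^2/n-1|\le\frac{15}2\sqrt{\Lambda/n}$, the right side has norm at most $(5+\sqrt2)\sigma\sqrt\Lambda$. The measurement error adds at most $\sigma$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:jensen}]
Concavity in $y$ gives $\J\ge0$. Apply smoothness to the first term of $\J$ and convexity to the other two:
\[
0\le\J(x+u)\le\J(x)+\ip{\nabla\J(x)}{u}+\tfrac M2\|u\|^2 .
\]
The choice $u=-\nabla\J(x)/M$ gives $\|\nabla\J(x)\|^2\le2M\J(x)$. The right side is therefore at most $(\sqrt{\J(x)}+\sqrt{M/2}\,\|u\|)^2$, which proves the Lipschitz bound.

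Let $\bar y=(a'y'+a''y'')/M$. The gradient of $\J(x)$ with respect to $y'$ is $a'(\nabla_yF(x,\bar y)-\nabla_yF(x,y'))$. Its norm is at most $a'$, because $\Y$ has diameter at most $1$. Likewise, the gradient with respect to $y''$ has norm at most $a''$. This proves the last claim.
\end{proof}

\section{Proof of Lemma~\ref{lem:dual}}\label{app:dual}
Fix $I=\{s+1,\dots,s'\}$, an index $k\le k_I$, and a point $x$. Put $u_s=y_s$. For $t\in I$, put
\[
u_t=u_{I,k,t}(z_t),\qquad \tilde u_t=u_{I,k,t}(z_{t-1}),\qquad a_t=\theta_{I,k}+t-s .
\]
These points lie in $\Y$, and they satisfy $a_tu_t=(a_t-1)u_{t-1}+z_t$ and $u_t-\tilde u_t=(z_t-z_{t-1})/a_t$. Let $l$ be the tangent affine function of $F(x,\cdot)$ at $\tilde u_t$. By smoothness and then concavity,
\begin{align*}
a_tF(x,u_t)+\frac{\|z_t-z_{t-1}\|^2}{2a_t}
&\ge a_tl(u_t)=(a_t-1)l(u_{t-1})+l(z_t)\\
&\ge(a_t-1)F(x,u_{t-1})+F(x,y)+\ip{\nabla_yF(x,\tilde u_t)}{z_t-y}.
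\end{align*}
Sum over $t\in I$ and use $a_t\ge2^{-k}T$ to get
\[
\ell_I^k(x)\ge\sum_{t\in I}\Big[\inf_{x'}F(x',y)+\ip{\nabla_yF(x,\tilde u_t)}{z_t-y}-\frac{2^k}{2T}\|z_t-z_{t-1}\|^2\Big].
\]

Multiply by $w_{I,k}/(2H)$ and sum over $I$, over $k$, and over the two choices $x=x_I$ and $x=x_0$. Since $\sum_{i\ge k}w_{I,i}=2^{-k}$, we have
\[
\sum_kw_{I,k}\ell_I^k=\ell_I-\sum_{k\ge1}2^{-k}\J_{I,k}.
\]
So the left sides add up to the left side of the lemma. Since $\sum_k2^kw_{I,k}\le H$, the right sides add up to at least
\[
N\inf_xF(x,y)+\sum_t\ip{\pi_t}{z_t-y}-\frac{HZ}{2T}.
\]
The projection step, together with $\|\hat\pi_t-\pi_t\|\le\sigma^2$ and $\|z_t-y\|\le1$, gives
\[
\ip{\pi_t}{z_t-y}\ge\frac HT\big(\|z_t-y\|^2-\|z_{t-1}-y\|^2+\|z_t-z_{t-1}\|^2\big)-\sigma^2 .
\]
Summing over $t$ completes the proof.\qed

\section{Proof of Lemma~\ref{lem:compare}}\label{app:compare}
\emph{Step 1: decomposition.} Fix a node $I=\{s+1,\dots,s'\}$ of level $j\ge1$ with parent $P$. Apply Lemma~\ref{lem:shift} conditionally on everything that precedes the call, and write $\Shift(h_I)=h_I+\sigma\xi_I+e_I$. With $\zeta_I^+=\sigma\xi_I+\zeta_I$, we have
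\begin{equation}\label{eq:decomp}
x_I=b_P+\zeta_I^++h_I+e_I,\qquad x_P=b_P+\zeta_P .
\end{equation}
Conditionally on the history up to the creation of $b_P$, each of $\zeta_I^+$ and $\zeta_P$ has the law $\cN(0,(H-j)\sigma^2\Id)$. For the root, \eqref{eq:decomp} holds with $b_P=x_0$, $\zeta_O^+=\zeta_O$ and $\zeta_P=h_O=e_O=0$. The root has no Jensen gaps, because $k_O=0$.

Abbreviate $\J_k=\J_{I,k}$, $\bar\ell=\ell_I^{k_I}$ and $\bar g=\nabla\bar\ell(x_0)$. Then
\[
\ell_I=\bar\ell+\sum_{k=1}^{k_I}\J_k .
\]
Since $\theta_{I,k_I}\le2|I|$, the function $\bar\ell$ is $5|I|$-smooth. The total weight of $\J_k$ is $M_k=\theta_{I,k-1}+|I|\le5N2^{-k}$. The Cauchy--Schwarz inequality therefore gives
\begin{equation}\label{eq:cs}
\sum_k\sqrt{M_k\J_k(x)}\le\sqrt{5NHV_I}\qquad\text{for }x\in\{x_0,x_I\}.
\end{equation}

\emph{Step 2: uniform concentration.} The functions $\J_k$ and $\bar\ell$ depend on the run, and hence on the noise. They do so only through the pair $(y_s,\bar z_I)\in\Y^2$, where $\bar z_I$ is the mean of $z_t$ over $I$. We therefore prove concentration for all such pairs at once.

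Let $r=\sigma^2/(1+\sigma)\le\min\{\sigma,\sigma^2\}$, and fix an $r$-net in $\Y$ with at most $(1+2/r)^{d_y}$ points. Fix a pair of net points, and let $\J_k'$ and $\bar g'$ be the objects built from this pair. Let $\zeta\in\{\zeta_I^+,\zeta_P\}$, and condition on the history up to the creation of $b_P$. By Lemma~\ref{lem:jensen} and \eqref{eq:gauss}, each of the inequalities
\[
\Big|\sqrt{\J_k'(b_P+\zeta)}-\mathbb E\sqrt{\J_k'(b_P+\zeta)}\Big|\le\sqrt{M_k}\,\rho,
\qquad|\ip{\bar g'}{\zeta}|\le\rho\|\bar g'\|
\]
fails with probability at most $2\exp(-\rho^2/(2H\sigma^2))$. The conditional expectation here is the same for the two choices of $\zeta$, because they have the same conditional law.

Over all nodes and pairs there are at most $6NH(1+2/r)^{2d_y}\le\exp(Cd_y\Lambda)$ such inequalities. Take the constant in $\rho$ large enough that they all hold with probability at least $1-p/2$, and that $\rho\ge8\sigma\sqrt{H\Lambda}$. By Lemma~\ref{lem:shift} and \eqref{eq:norm}, outside a further event of probability at most $30Ne^{-\Lambda}\le p/2$, all calls of $\Shift$ obey their bounds and
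\[
\|e_I\|\le\rho,\qquad\|\zeta_I\|\le R_0,\qquad\|\zeta_I^+\|\le R_0\qquad\text{for every node }I.
\]
Assume all of these bounds from now on. Summing \eqref{eq:decomp} along the path from the root gives $\|x_I-x_0\|\le\sqrt{HW}+3HR_0\le\bar R$ for every node.

Now pass from the nearest pair of net points to $(y_s,\bar z_I)$. By Lemma~\ref{lem:jensen}, $\sqrt{\J_k}$ changes at every point by at most $\sqrt{M_kr}\le\sqrt{M_k}\,\rho$. By smoothness, $\bar g$ changes by at most $5|I|r\le5|I|\sigma$. Hence
\begin{align}
\Big|\sqrt{\J_k(b_P+\zeta_I^+)}-\sqrt{\J_k(x_P)}\Big|&\le4\sqrt{M_k}\,\rho,\label{eq:u1}\\
|\ip{\bar g}{\zeta}|&\le\rho\|\bar g\|+10|I|\bar R^2\qquad\text{for }\zeta\in\{\zeta_I^+,\zeta_P\}.\label{eq:u2}
\end{align}

\emph{Step 3: comparison.} By \eqref{eq:decomp}, \eqref{eq:u1} and Lemma~\ref{lem:jensen},
\[
\sqrt{\J_k(x_I)}-\sqrt{\J_k(x_P)}\le\sqrt{M_k}\,(\|h_I\|+5\rho).
\]
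Using $a^2-b^2\le2a(a-b)$ and \eqref{eq:cs}, we obtain
\begin{equation}\label{eq:c1}
\sum_k\big[\J_k(x_I)-\J_k(x_P)\big]\le2(\|h_I\|+5\rho)\sqrt{5NHV_I}.
\end{equation}
Next, expand $\bar\ell$ to first order at $x_0$ and use \eqref{eq:decomp} and \eqref{eq:u2}:
\begin{equation}\label{eq:c2}
\bar\ell(x_I)-\bar\ell(x_P)\le\ip{\bar g}{x_I-x_P}+5|I|\bar R^2\le\ip{\bar g}{h_I}+3\rho\|\bar g\|+25|I|\bar R^2 .
\end{equation}
Finally, Lemma~\ref{lem:jensen} and \eqref{eq:cs} give
\[
\|\bar g-g_I\|\le\sum_k\|\nabla\J_k(x_0)\|\le\sqrt{10NHV_I}.
\]
Replacing $\bar g$ by $g_I$ in \eqref{eq:c2} thus costs at most $(\|h_I\|+3\rho)\sqrt{10NHV_I}$. Adding \eqref{eq:c1} proves the lemma.\qed

\section{Proofs of Lemmas~\ref{lem:extend} and~\ref{lem:prox}}\label{app:prox}
\begin{proof}[Proof of Lemma~\ref{lem:extend}]
Compute $g$ with $\|g-\nabla_xf(0,0)\|\le1$, and put $f_0(x,y)=f(0,y)+\ip{g}{x}$. Fix a smooth radial function $\chi:\R^{d_x}\to[0,1]$ that equals $1$ on $\B$ and $0$ outside $\frac32\B$. Its gradient and the operator norm of its Hessian can be bounded by absolute constants. Set
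\[
\tilde f=\chi f+(1-\chi)f_0=f_0+\chi\,(f-f_0).
\]
For fixed $x$, this is a convex combination of concave functions of $y\in\Y$. One value requires at most the two values $f(x,y)$ and $f(0,y)$.

The function $f-f_0$ is $2$-smooth on $2\B\times\Y^+\subseteq2\B\times2\B$. At the origin it vanishes and has gradient of norm at most $1$. So it and its gradient are bounded on this set by absolute constants. By the product rule, $\chi\,(f-f_0)$ is $C$-smooth there. It vanishes for $\|x\|\ge\frac32$, so its extension by zero is $C$-smooth on $\R^{d_x}\times\Y^+$. Finally, $f_0$ is $1$-smooth.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:prox}]
The function $F_{c,\nu}$ is $(L_1+\nu)$-strongly convex in $x$ and $\mu$-strongly concave in $y$. Let $z_\nu=(x_\nu,y_\nu)$ be its saddle point on $\R^{d_x}\times\Y$.

\emph{Computing $z_\nu$.} Put $a=\sqrt{2L_1/(2L_1+\nu)}\le1$. The function $F_{c,\nu}(ax,y)/(3L_1)$ is normalized, $\frac13$-strongly convex and $\mu/(3L_1)$-strongly concave. Its gradient at the origin has norm at most $B$. So Proposition~\ref{prop:solve} approximates $z_\nu$ with $\tO(d_x+d_y\sqrt\kappa)$ queries, uniformly in $\nu$.

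\emph{Dependence on $\nu$.} We have $\|\nabla_xF_{c,\nu}(0,y)\|\le B$ for $y\in\Y$, and hence $\|x_\nu\|\le B/(L_1+\nu)\le B$. Since $\mu\le L_1$,
\[
F_{c,\nu}(x_{\nu'},y_\nu)-F_{c,\nu}(x_\nu,y_{\nu'})\ge\tfrac\mu2\|z_\nu-z_{\nu'}\|^2 .
\]
Adding the same inequality with $\nu$ and $\nu'$ exchanged gives
\begin{equation}\label{eq:mono}
2\mu\|z_\nu-z_{\nu'}\|^2\le(\nu'-\nu)\big(\|x_\nu\|^2-\|x_{\nu'}\|^2\big).
\end{equation}
Thus $\|x_\nu\|$ is continuous and nonincreasing in $\nu$, and it is below $1$ at $\nu=B$. Let $\nu^*\in[0,B]$ be the least $\nu$ with $\|x_\nu\|\le1$. Either $\nu^*=0$ or $\|x_{\nu^*}\|=1$. By complementary slackness, $z_{\nu^*}=z^\circ(c)$.

\emph{Bisection.} Put $\tau'=\mu\tau^2/(8B^2)$ and start with the bracket $[0,B]$. At its midpoint $\nu$, compute $z_\nu$ to within $\tau'/(3B)$. This determines $\|x_\nu\|^2$ to within $\tau'$. Stop if the estimate lies in $[1-\tau',1+\tau']$ or if the bracket has length at most $\tau'$. Otherwise, keep the upper half if the estimate exceeds $1+\tau'$, and the lower half if not. By monotonicity the bracket always contains $\nu^*$. There are $\cO(\log(B/\tau'))$ rounds, and we divide $p$ equally among them.

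Consider the right side of \eqref{eq:mono} for the final $\nu$ and for $\nu'=\nu^*$. If the bracket is short, it is at most $B^2\tau'$. Otherwise $|\|x_\nu\|^2-1|\le2\tau'$, and we claim that it is at most $2B\tau'\le B^2\tau'$. This is immediate when $\|x_{\nu^*}\|=1$. When $\nu^*=0$, the expression equals $\nu(\|x_{\nu^*}\|^2-\|x_\nu\|^2)\le\nu(1-\|x_\nu\|^2)\le2B\tau'$.

In all cases $\|z_\nu-z^\circ(c)\|\le\tau/4$, so the computed point is within $\tau$ of $z^\circ(c)$. Projecting its first block onto $\B$ does not increase this distance.
\end{proof}

\end{document}
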